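# Convergence of Hypervolume Fine-Tuning via a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypervolume Fine-Tuning (HVFT) trains a generator so that its samples jointly cover good trade-offs between several objectives. Guevara et al. (2026) proved that its regularized objective has a unique maximizer, which the exact iterates approach monotonically and at a geometric rate. Their proof first constructs the maximizer by a variational argument and then analyzes the algorithm. We show that the variational argument is unnecessary. Comparing each iterate with the later ones shows that the algorithm converges to a fixed point, and the same one-step inequality identifies that point as the unique maximizer. The resulting proof consists of two short lemmas and four substitutions. It needs no maximizing sequence, subsequence extraction, semicontinuity, or differentiation of functionals. It gives the full theorem on any measurable space, and it lowers the constant in the step-size condition from quadratic to linear in the number of samples.

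## 1 Introduction

When objectives compete, the value of a design depends on which other designs accompany it. HVFT (Guevara et al., 2026) therefore scores a generator by the expected hypervolume of $n$ independent samples, minus a KL penalty toward the pretrained model. Each round rewards a design for the volume it adds to samples from the current model and takes a KL-proximal step.

The main theorem of that paper says that an optimal distribution exists, that it is unique, and that the iterates converge to it geometrically. Its proof treats these claims separately. Existence takes the most analysis, because the design space has no topology and nothing is assumed compact. Uniqueness comes from strict concavity, and convergence from a mirror-descent argument. This separation raises a question:

> *Can the inequality that gives the convergence rate also construct the optimum?*

It can. The inequality contracts the iterates toward any distribution whose objective value is at least as large as theirs, and later iterates are such distributions. The iterates are therefore Cauchy, whether or not a maximizer is known to exist. Their limit is a fixed point of the update, and at a fixed point the inequality states global optimality.

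This paper makes two contributions:

- We give a short, self-contained proof of the complete HVFT convergence theorem, in which one inequality yields monotonicity, existence, uniqueness, and both rates.
- We replace the curvature analysis by a comparison of two functions on $[0,1]$. This gives the best possible relative-smoothness constant and admits larger steps for every $n\ge3$.

## 2 Related work

We begin with the existing proof, then identify the sources of the tools used here, and end with related optimality conditions.

**Convergence of HVFT.** The only earlier proof we know is Appendix A of Guevara et al. (2026). Their Theorem 1 is made precise in their Theorems 3 and 4. The objective, the reward, and the coverage formula for expected hypervolume are taken from that paper. The update is an instance of Flow Density Control (De Santi et al., 2025).

**Methodological foundations.**

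*Relative smoothness.* Our one-step inequality is the standard one for mirror descent under relative smoothness and strong convexity (Bauschke et al., 2017; Lu et al., 2018). Aubin-Frankowski et al. (2022) developed this theory for measures, and Lemma 2 of Guevara et al. contains the inequality for HVFT. The resulting bounds compare the iterates with a given point, so one must still verify the curvature hypotheses and produce a maximizer. Our derivation merges the linearization error with the proximal term, an idea of Zhou et al. (2015).

*Information inequalities.* The Gibbs identity (8) is classical, and Dymetman (2026) shows how much follows from it by substitution. Lemma 1 applies the textbook proof of Pinsker's inequality (Cover and Thomas, 2006) to $t^n$ in place of $t^2$. Using KL bounds to obtain Cauchy sequences is familiar from information projections (Csiszár, 1975). The approach of iterates toward every better point is a form of Bregman monotonicity (Bauschke et al., 2003).

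*Positioning of this proof.* Our contribution is to let the HVFT iteration construct its own optimum, and to find the sharp smoothness constant. None of the results above is assumed in the proof.

**Adjacent optimality conditions.** Self-consistent Gibbs formulas describe the optimizers of entropy-regularized mean-field problems (Hu et al., 2021). Matrenok et al. (2026) derive one for the best of $n$ scalar rewards, which corresponds to hypervolume with one objective. The fixed point constructed below has this form.

## 3 Convergence of Hypervolume Fine-Tuning

We recall the objective (Section 3.1), state the theorem (Section 3.2), and describe the argument (Section 3.3). Appendix A contains the complete proof.

### 3.1 The regularized objective

Let $\mathcal X$ be a measurable space with a probability distribution $p_0$. Fix a measurable map $\mathbf r:\mathcal X\to\mathbb R^M$ and a reference point $\mathbf r^{\rm ref}\in\mathbb R^M$. As in the original theorem, assume that $(r_m(x)-r^{\rm ref}_m)_+\le C$ for all $x$ and $m$, where $0<C<\infty$. With $\preceq$ denoting the coordinatewise order, a finite set $A\subseteq\mathcal X$ has hypervolume

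$$
\mathrm{HV}(A):=\mathrm{Leb}_M\{u:\ \mathbf r^{\rm ref}\preceq u\preceq\mathbf r(x)\text{ for some }x\in A\}.
$$

Fix an integer $n\ge1$ and a coefficient $\alpha>0$, both suppressed in the notation, and define

$$
F(p):=\mathbb E_{X_{1:n}\sim p^{\otimes n}}\big[\mathrm{HV}(\{X_1,\dots,X_n\})\big],
\qquad
G(p):=F(p)-\alpha\,\mathrm{KL}(p\Vert p_0).
\tag{1}
$$

We have $0\le F\le C^M$. Thus $G$ is finite on $\mathcal D:=\{p:\mathrm{KL}(p\Vert p_0)<\infty\}$ and equals $-\infty$ elsewhere.

### 3.2 The marginal reward and the sequential update

At a distribution $p$, HVFT gives a design $x$ the reward

$$
f_p(x):=n\,\mathbb E_{A\sim p^{\otimes(n-1)}}\big[\mathrm{HV}(A\cup\{x\})-\mathrm{HV}(A)\big].
\tag{2}
$$

From the initial distribution $p_0$, it computes

$$
p_{k+1}\in\arg\max_q\Big\{\mathbb E_q\Big[f_{p_k}-\alpha\log\frac{dp_k}{dp_0}\Big]-\frac1\eta\,\mathrm{KL}(q\Vert p_k)\Big\}.
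\tag{3}
$$

**Theoretical guarantee.** The admissible step sizes are determined by

$$
\ell_n:=\max_{0\le t\le1}n(n-1)\,t^{n-1}(1-t)=n\Big(1-\frac1n\Big)^n,
\qquad
\Lambda_n:=\ell_nC^M.
$$

**Theorem 1 (Convergence of HVFT).** *Let $0<\eta\le(\Lambda_n+\alpha)^{-1}$ and $\rho:=1-\alpha\eta\in[0,1)$.*

1. *Each subproblem (3) has exactly one solution, and $G(p_{k+1})\ge G(p_k)$.*
2. *$G$ has exactly one maximizer $p^\star$ among all probability distributions on $\mathcal X$, and $p^\star\in\mathcal D$.*
3. *For every $k\ge1$,*

$$
\mathrm{KL}(p^\star\Vert p_k)+\eta\big(G(p^\star)-G(p_k)\big)\le\rho^k\,\mathrm{KL}(p^\star\Vert p_0).
\tag{4}
$$

*Moreover, $p_k\to p^\star$ in total variation, and $p_1=p^\star$ if $\rho=0$.*

Guevara et al. require $\eta\le(L_n+\alpha)^{-1}$ with $L_n=n(n-1)C^M/4$. Both $L_1$ and $\Lambda_1$ vanish, and $t^{n-1}(1-t)\le1/4$ for $n\ge2$. Hence $\Lambda_n\le L_n$, and Theorem 1 covers all of their step sizes. The two terms on the left of (4) are nonnegative, so keeping each in turn gives their two rates.

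The new constant satisfies $\Lambda_n<nC^M/e$. At $n=10$, it is about $3.49\,C^M$, whereas $L_n=22.5\,C^M$.

### 3.3 Existence and convergence via four substitutions

Write $p^+$ for the result of one update from $p$. Lemma 2 shows that, whenever $p$ has a bounded log-density with respect to $p_0$,

$$
\mathrm{KL}(q\Vert p^+)+\eta\big(G(q)-G(p^+)\big)\le\rho\,\mathrm{KL}(q\Vert p)
\qquad\text{for all }q\in\mathcal D.
\tag{5}
$$

The theorem follows from four uses of this inequality:

1. Taking $q=p$ shows that the objective never decreases.
2. Taking $q$ to be a later iterate shows that the iterates are Cauchy. The explicit form of the update then gives a fixed point $p^\star$.
3. Taking $p=p^+=p^\star$ shows that $p^\star$ is the unique maximizer.
4. Taking $q=p^\star$ gives the rate.

### 3.4 Discussion

The table compares the two proofs. Section numbers in the middle column refer to Guevara et al. (2026).

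| Task | Original proof | This proof |
|---|---|---|
| First variation | Expansion of a perturbed product measure (A.1) | Not needed, since (2) is evaluated directly |
| Curvature of $F$ | Concavity theorem, differentiation under the integral, Taylor's formula, Pinsker's inequality (A.2, A.4.1) | One scalar comparison, which also proves Pinsker's inequality |
| One-step bound | Two curvature bounds for $G$ and a three-point identity (A.4.2, A.5) | One identity, (10) |
| Existence | Maximizing sequence, entropy midpoint identity, completeness of $L^1$, two subsequence extractions, Fatou's lemma, dominated convergence (A.3) | Uniform limit of the rewards along the iteration |
| Uniqueness | Strict convexity of KL (A.3) | Inequality (5) at the fixed point |

The scope is that of the original theorem: $\alpha>0$, exact rewards, and exact solutions of (3). The constant $\Lambda_n$ is optimal in the smoothness bound (Appendix A.1), but we do not claim that convergence fails for larger steps.

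## 4 Conclusion

The HVFT convergence theorem needs no separate existence theory. The inequality that controls one update also forces the iterates to converge and certifies their limit as the unique optimum. Proving it by a direct scalar comparison also enlarges the range of guaranteed step sizes.

## References

- P.-C. Aubin-Frankowski, A. Korba, and F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.
- H. H. Bauschke, J. Bolte, and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 42(2), 2017.
- H. H. Bauschke, J. M. Borwein, and P. L. Combettes. Bregman monotone optimization algorithms. *SIAM Journal on Control and Optimization*, 42(2), 2003.
- T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
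- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1), 1975.
- R. De Santi, M. Vlastelica, Y.-P. Hsieh, Z. Shen, N. He, and A. Krause. Flow Density Control: generative optimization beyond entropy-regularized fine-tuning. *NeurIPS*, 2025.
- M. Dymetman. Exponential families from a single KL identity. arXiv:2604.28036, 2026.
- J. Guevara, R. De Santi, A. Krause, and R. Astudillo. Multi-objective generative optimization via expected hypervolume fine-tuning. arXiv:2611.05207, 2026.
- K. Hu, Z. Ren, D. Šiška, and Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57(4), 2021.
- H. Lu, R. M. Freund, and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 28(1), 2018.
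- S. Matrenok, N. Menet, N. Flammarion, and A. Krause. Controlling sharpening in LLM post-training. arXiv:2611.03146, 2026.
- Y. Zhou, Y. Liang, and L. Shen. A simple convergence analysis of Bregman proximal gradient algorithm. arXiv:1503.05601, 2015.

## Appendix A: Theory

Appendix A.1 bounds the linearization error of $F$, Appendix A.2 derives (5), and Appendix A.3 makes the four substitutions. The hypotheses of Theorem 1 hold throughout. We write $\|q-p\|_{\rm TV}:=\sup_E|q(E)-p(E)|$ and use the conventions $0^0=1$ and $0\log0=0$.

### A.1 Linearization error of expected hypervolume

For $u$ in the box $U:=\mathbf r^{\rm ref}+[0,C]^M$, let $E_u:=\{x:u\not\preceq\mathbf r(x)\}$ be the set of designs that miss $u$. A set $A$ covers $u$ unless $A\subseteq E_u$. Adding $x$ newly covers $u$ exactly when $A\subseteq E_u$ and $x\notin E_u$. Independence and Tonelli's theorem therefore turn (1) and (2) into

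$$
F(p)=\int_U\big(1-p(E_u)^n\big)\,du,
\qquad
f_p(x)=n\int_U\mathbf 1\{x\notin E_u\}\,p(E_u)^{n-1}\,du.
\tag{6}
$$

In particular, $f_p$ is bounded and measurable, and

$$
\|f_q-f_p\|_\infty\le n(n-1)C^M\,\|q-p\|_{\rm TV}.
\tag{7}
$$

Define the linearization error $R(q,p):=F(p)+\mathbb E_q[f_p]-\mathbb E_p[f_p]-F(q)$.

**Lemma 1 (Relative smoothness and Pinsker's inequality).** *If $\mathrm{KL}(q\Vert p)<\infty$, then*

$$
0\le R(q,p)\le\Lambda_n\,\mathrm{KL}(q\Vert p)
\qquad\text{and}\qquad
2\|q-p\|_{\rm TV}^2\le\mathrm{KL}(q\Vert p).
$$

*Proof.* For a measurable set $E$, put $a=p(E)$ and $b=q(E)$. We claim that

$$
0\le b^n-a^n-na^{n-1}(b-a)\le\ell_n\,\mathrm{KL}(q\Vert p).
$$

The middle term vanishes if $n=1$. It also vanishes if $a\in\{0,1\}$, since $q\ll p$ then forces $b=a$. Otherwise, consider the continuous functions on $[0,1]$

$$
\beta(t):=t^n-a^n-na^{n-1}(t-a),
\qquad
d(t):=t\log\frac ta+(1-t)\log\frac{1-t}{1-a}.
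$$

Both vanish at $a$ together with their first derivatives. On $(0,1)$, the definition of $\ell_n$ gives

$$
0\le\beta''(t)=n(n-1)t^{n-2}\le\frac{\ell_n}{t(1-t)}=\ell_n\,d''(t).
$$

Hence $0\le\beta(b)\le\ell_nd(b)$. Jensen's inequality for $v\mapsto v\log v$, applied to $dq/dp$ on $E$ and on its complement, gives $d(b)\le\mathrm{KL}(q\Vert p)$. This proves the claim.

Now take $E=E_u$ and integrate over $U$. By (6), the middle term integrates to $R(q,p)$, which proves the first assertion. The second assertion is the claim for $n=2$, where $\ell_2=1/2$. ∎

**Observation: the constant is sharp.** This fact is not used below. For $n\ge2$, take two designs with objective vectors $\mathbf r^{\rm ref}$ and $\mathbf r^{\rm ref}+(C,\dots,C)$. Let $p$ and $q$ give the first design masses $a=1-1/n$ and $b$. Then $R(q,p)/\mathrm{KL}(q\Vert p)=C^M\beta(b)/d(b)$, which tends to $C^M\beta''(a)/d''(a)=\Lambda_n$ as $b\to a$.

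### A.2 The one-step inequality

For a bounded measurable function $h$, let $\pi_h\in\mathcal D$ be the distribution with density $e^h/\mathbb E_{p_0}[e^h]$ with respect to $p_0$. Taking logarithms of densities gives the Gibbs identity

$$
\mathrm{KL}(q\Vert\pi_h)=\mathrm{KL}(q\Vert p_0)-\mathbb E_q[h]+\log\mathbb E_{p_0}[e^h].
\tag{8}
$$

Both sides are finite for $q\in\mathcal D$ and infinite otherwise.

**Lemma 2 (Explicit update and one-step inequality).** *Let $h$ be bounded and measurable. At $p=\pi_h$, subproblem (3) has the unique solution $p^+=\pi_{h^+}$, where*

$$
h^+:=\rho h+\eta f_p.
\tag{9}
$$

*Moreover, (5) holds for every $q\in\mathcal D$.*

*Proof.* The function $h^+$ is bounded and measurable. By (8), the objective in (3) equals $-\infty$ outside $\mathcal D$, so let $q\in\mathcal D$. Write $\doteq$ for equality up to a finite additive constant that does not depend on $q$. By (8) and $\alpha\eta=1-\rho$, the objective multiplied by $\eta$ is, up to such a constant,

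$$
\mathbb E_q\big[\eta f_p-(1-\rho)h\big]-\mathrm{KL}(q\Vert p)
\doteq\mathbb E_q[h^+]-\mathrm{KL}(q\Vert p_0)
\doteq-\mathrm{KL}(q\Vert p^+).
$$

Its unique maximizer is thus $p^+$. Using (8) again,

$$
\begin{aligned}
\mathrm{KL}(q\Vert p^+)+\eta G(q)
&\doteq\rho\big(\mathrm{KL}(q\Vert p_0)-\mathbb E_q[h]\big)+\eta\big(F(q)-\mathbb E_q[f_p]\big)\\
&\doteq\rho\,\mathrm{KL}(q\Vert p)-\eta R(q,p)=:J(q).
\end{aligned}
\tag{10}
$$

The step-size condition says that $\eta\Lambda_n\le\rho$, so Lemma 1 gives $0\le J(q)\le\rho\,\mathrm{KL}(q\Vert p)$ on $\mathcal D$. Subtracting from (10) its value at $q=p^+$ removes the constant and leaves

$$
\mathrm{KL}(q\Vert p^+)+\eta\big(G(q)-G(p^+)\big)=J(q)-J(p^+)\le\rho\,\mathrm{KL}(q\Vert p).
$$

This is (5). ∎

### A.3 Existence, uniqueness, and convergence

*Proof of Theorem 1.* By Lemma 2, the iterates are uniquely defined. They are $p_k=\pi_{h_k}$, where $h_0=0$ and $h_{k+1}=\rho h_k+\eta f_{p_k}$.

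**Step 1: monotonicity.** Taking $q=p=p_k$ in (5) gives $G(p_{k+1})\ge G(p_k)$, which completes part 1.

Now let $k\ge1$ and suppose $G(q)\ge G(p_k)$, so that $q\in\mathcal D$. By monotonicity, the objective difference in (5) is nonnegative at each of the first $k$ updates. Keeping it at the last update and dropping it at the others gives

$$
\mathrm{KL}(q\Vert p_k)+\eta\big(G(q)-G(p_k)\big)\le\rho^k\,\mathrm{KL}(q\Vert p_0)
\qquad\text{whenever }G(q)\ge G(p_k).
\tag{11}
$$

**Step 2: convergence to a fixed point.** Every iterate satisfies $G(p_j)\ge G(p_0)\ge0$, so $\alpha\,\mathrm{KL}(p_j\Vert p_0)\le F(p_j)\le C^M$. For $j\ge k\ge1$, Lemma 1 and (11) with $q=p_j$ give

$$
2\|p_j-p_k\|_{\rm TV}^2\le\mathrm{KL}(p_j\Vert p_k)\le\rho^kC^M/\alpha.
$$

By (7), the rewards $f_{p_k}$ are uniformly Cauchy. They therefore converge uniformly to a bounded measurable function $f$.

Set $h^\star:=f/\alpha$, $p^\star:=\pi_{h^\star}\in\mathcal D$, and $\varepsilon_k:=\|h_k-h^\star\|_\infty$. Since $h^\star=\rho h^\star+\eta f$,

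$$
\varepsilon_{k+1}\le\rho\,\varepsilon_k+\eta\|f_{p_k}-f\|_\infty .
$$

The last term tends to zero and $\rho<1$, so $\varepsilon_k\to0$. The density $dp_k/dp^\star$ lies between $e^{-2\varepsilon_k}$ and $e^{2\varepsilon_k}$. Hence $p_k\to p^\star$ in total variation, and (7) gives $f=f_{p^\star}$. Thus $h^\star$ is a fixed point of (9).

**Step 3: optimality and uniqueness.** With $p=p^+=p^\star$, inequality (5) rearranges to

$$
G(q)\le G(p^\star)-\alpha\,\mathrm{KL}(q\Vert p^\star)
\qquad\text{for all }q\in\mathcal D.
$$

Since $G=-\infty$ outside $\mathcal D$, the distribution $p^\star$ is the unique maximizer. This proves part 2.

**Step 4: the rate.** By Step 3, we may take $q=p^\star$ in (11), which gives (4). If $\rho=0$, then (4) at $k=1$ forces $p_1=p^\star$. ∎
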